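# Minimax estimation of item parameters in sparse latent class models

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent class model describes the responses of $N$ subjects to $J$ items through a $J\times K$ item parameter matrix. Spectral methods usually estimate this matrix by clustering the subjects and averaging, which requires many responses per subject. We give a polynomial-time estimator that avoids classification, and we bound its error explicitly in all model parameters. For fixed $K$ and balanced classes, we prove a matching lower bound. With well-separated classes and sparsity parameter $\rho$, the minimax squared relative error, truncated at one, has order
$$\min\Big\{1,\ \frac1{N\rho}+\frac1{NJ\rho^2}+\frac1{NJ^3\rho^3}\Big\}.$$
This improves the rate $\log(N+J)/(\rho\min(N,J))$ of Qing (2023) and determines exactly when consistent estimation is possible. That range includes response matrices in which almost every row is zero. When $\rho\min(N,J)\to\infty$, the estimator can be made asymptotically equivalent to the oracle that knows every class label.

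## 1. Introduction

Surveys, psychological tests and rating platforms record the responses of $N$ subjects to $J$ items in a matrix $R\in\{0,1,\dots,M\}^{N\times J}$. Latent class analysis explains such data by $K$ hidden groups [2]. It has two targets: the class of each subject, and the item parameter matrix $\Theta$, whose columns are the mean response profiles of the classes. In many applications the subjects far outnumber the items, and most entries of $R$ are zero.

Qing [1] measured sparsity by $\rho=\max_{j,k}\Theta(j,k)$ and studied two regularized spectral algorithms. Let $s=\sigma_K^2(\Theta)/\rho$, and let $N_{\min},N_{\max}$ be the extreme class sizes. With the default regularizer, and under $\rho\max(N,J)\ge M^2\log(N+J)$, Theorem 1 of [1] states the high-probability bounds
$$\hat f=O\Big(\frac{KN_{\max}}{N_{\min}}\beta\Big),\qquad \frac{\|\hat\Theta-\Theta\|_F^2}{\|\Theta\|_F^2}=O(\beta),\qquad \beta=\frac{K\max(N,J)\log(N+J)}{N_{\min}s},\tag{1}$$
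where $\hat f$ is the clustering error. The proof of the second bound discards an additive term that does not tend to zero, so we use (1) only as a benchmark.

Much stronger clustering results are available, both for bipartite block models [3, 4] and for latent class models [5, 6]. Less is known about $\Theta$ in sparse data.

The sharp estimation theory of Lyu, Chen and Gu [5] rests on exact clustering, and Lee and Gu [7] also estimate parameters from recovered labels. This route is closed when subjects give few responses. Moment methods need no labels and have polynomial sample bounds [8, 9, 10], but we know of no matching lower bounds for them in the sparse model.

Two results for other models are close to ours. Huang, Kakade, Kong and Valiant [11] estimate a low-rank distribution on pairs of $J$ words to $\ell_1$ accuracy $\epsilon$ from $O(J/\epsilon^5)$ pairs. They also combine pairs with a few triples to learn a symmetric two-state hidden Markov model from $O(J/\epsilon^2)$ observations. Doss, Wu, Yang and Zhou [12] find the worst-case rate for Gaussian location mixtures, which splits into a high-dimensional and a dimension-free term, as ours does.

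Our contributions are as follows.

- We bound the error of a new estimator of $\Theta$ for general $N,J,K,N_{\min},\rho$ and $\sigma_K(\Theta)$. The expected error has no logarithmic factor, and it can tend to zero when no accurate clustering exists.
- For fixed $K$ and balanced classes, we prove a matching lower bound at every sparsity level. To our knowledge, this is the first determination of the minimax rate for $\Theta$ that includes the regime where subjects cannot be classified.
- We prove equivalence with the known-label oracle without exact clustering. As a by-product, we replace the first bound in (1) by an exponential one.

Several ingredients are borrowed. Three-view moments come from [8, 9], and signed class weights from [13, 14]. Asymmetric spectral estimators were developed in [15, 16], and a non-backtracking method for long sparse matrices in [17]. Our subspace analysis adapts the characteristic polynomial method of Bordenave, Chafaï and García-Zelada [18], which Han [19] extended to outlier eigenvalues. The lower bound uses moment comparison in the manner of [12, 20].

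Section 2 gives the model, Section 3 the algorithms and Section 4 the results. Section 5 concludes, and Appendix A contains the proofs.

## 2. The latent class model (LCM)

Let $K\ge2$. Subject $i$ has a fixed label $\ell(i)\in[K]$, and $Z\in\{0,1\}^{N\times K}$ has rows $e_{\ell(i)}'$. Class $\mathcal C_k$ has $N_k\ge1$ members. Under $\mathrm{LCM}(Z,\Theta)$, the responses are independent and
$$R(i,j)\sim\mathrm{Binomial}\big(M,\Theta(j,\ell(i))/M\big).$$
As in [1], $\Theta\in[0,M]^{J\times K}$ has rank $K$. Put
$$B=\Theta/\rho,\qquad \sigma=\sigma_K(B),\qquad s=\rho\sigma^2 .$$
Then $K\le J$, $\sigma^2\le J$ and $s\le MJ$.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathbf 1$ for a vector of ones. Let $H=I_K-\mathbf 1\mathbf 1'/K$. Our loss is
$$\mathrm{Err}(\hat\Theta)=\frac{d(\hat\Theta,\Theta)^2}{\|\Theta H\|^2},\qquad d(\hat\Theta,\Theta)=\min_\Pi\|\hat\Theta\Pi-\Theta\|_F,$$
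where $\Pi$ ranges over permutation matrices. It compares the error with the differences between classes. Since $\rho\sigma\le\|\Theta H\|\le\|\Theta\|_F$, it dominates the squared relative error in (1). The clustering error is $\hat f=\min_\pi\max_k|\mathcal C_k\triangle\hat{\mathcal C}_{\pi(k)}|/N_k$.

The constants $c,C$ and those implicit in $\lesssim$ are absolute unless stated otherwise. Constants $c_K,C_K$ depend only on $K$.

## 3. Methods

### 3.1. Algorithms

We first split the data in two ways.

**Views.** Reconstruct the $M$ Bernoulli trials behind $R(i,j)$ by placing its successes uniformly at random. Divide the trials of item $j$ into three groups of sizes $m_{j1},m_{j2},m_{j3}$, the same for all subjects. If $M\ge3$, make the sizes as equal as possible. If $M\le2$, give all trials to one uniformly chosen group, independently over items.

Counting successes by group gives $R=R_1+R_2+R_3$. Given the sizes, all entries of these three matrices are independent, have variance at most $\rho$, and satisfy
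$$\mathbb ER_a=Z\Theta_a',\qquad \Theta_a(j,:)=(m_{ja}/M)\Theta(j,:).$$

**Folds.** Fix $\alpha\in(0,1/3]$, with default $1/3$. Put each subject independently in $I_0,I_1,I_2$ with probabilities $1-2\alpha,\alpha,\alpha$. Write $R_{pa}=R_a(I_p,:)$ and $Z_p=Z(I_p,:)$.

Pair view $a$ with view $b=b(a)$, where $b(1)=2$ and $b(2)=b(3)=1$. We estimate the column space of $\Theta_a$ from the eigenvectors of the asymmetric matrix
$$\Omega_a=R_{1a}'R_{1b}R_{2b}'R_{2a}.\tag{2}$$
Projecting $R_{0a}$ on this space gives an $|I_0|\times K$ matrix $X_a$. For $x\in\mathbb R^K$, set
$$\Lambda(x)=X_1'\operatorname{diag}(X_3x)X_2(X_1'X_2)^{-1}.$$
Define a symmetric matrix $S$ and a symmetric tensor $T$ by
$$x'Sx=\operatorname{tr}\big(\Lambda(x)^2\big),\qquad T(x,x,x)=\operatorname{tr}\big(\Lambda(S^{-1/2}x)^3\big).\tag{3}$$
The noiseless case explains these definitions.

**Lemma 1.** *Suppose that $Z_0$ has rank $K$ and $X_a=Z_0A_a'$ with each $A_a$ invertible. Then:*

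1. *$S=A_3A_3'$.*
2. *$T=\sum_kq_k^{\otimes3}$, where $q_k$ are the columns of the orthogonal matrix $Q=S^{-1/2}A_3$.*
3. *$X_b(X_3'X_b)^{-1}S^{1/2}Q=Z_0(Z_0'Z_0)^{-1}$ for $b=1,2$.*

The last matrix contains the weights that average within classes. With noisy data we use the same formula and do not round the weights to labels.

**Algorithm 1: LCA-W (latent class analysis by weighting).** Input: $R,K,M,\alpha$.

1. Form the views and folds.
2. Let $\hat V_a$ be a real orthonormal basis of the invariant subspace of $\Omega_a$ for its $K$ eigenvalues of largest modulus. Set $X_a=R_{0a}\hat V_a$.
3. Compute $S$ and $T$ by (3). Obtain $\hat Q$ from Algorithm 2 with $\zeta=1/(NJM)$.
4. For $b=1,2$, set
$$\tilde W_b=X_b(X_3'X_b)^{-1}S^{1/2}\hat Q,\qquad W_b=\tilde W_b+\frac{\tilde W_b\mathbf 1\,(\mathbf 1'-\mathbf 1'\tilde W_b)}{\mathbf 1'\tilde W_b\mathbf 1}.$$
5. Set $\hat\Theta_a=R_{0a}'W_{b(a)}$ and return $\hat\Theta=\hat\Theta_1+\hat\Theta_2+\hat\Theta_3$.

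Each column of $W_b$ sums to one. If any step is undefined, return zero. The next algorithm combines random contractions [21] with the tensor power method [9].

**Algorithm 2: tensor decomposition.** Input: $T,\zeta$.

1. Draw $\lceil CK^5\log(K/\zeta)\rceil$ standard Gaussian vectors $g$. For each, compute the unit eigenvectors $\pm v$ for the largest eigenvalue of $T(\cdot,\cdot,g)$.
2. Retain the vectors with $T(v,v,v)\ge0.999$. Select a maximal subset with mutual distances at least $1$.
3. Apply $v\mapsto T(\cdot,v,v)/\|T(\cdot,v,v)\|$ to each selected vector $\lceil\log_2(K/\zeta)\rceil$ times. Return the results as the columns of $\hat Q$.

For a prescribed failure probability $\delta$, we use the standard median device [22]. Put $L=\lceil200\log(2/\delta)\rceil$ and assign subjects independently and uniformly to $L$ groups. Run LCA-W independently on each group with $\alpha=1/3$. Among the $L$ estimates, return the centre of the smallest $d$-ball that contains more than half of them. Call it $\hat\Theta_\delta$.

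These procedures use polynomially many standard matrix operations and require neither $\rho$ nor $\sigma$.

### 3.2. Estimating the latent classes

Labels can be obtained afterwards, using a left inverse with small entries as in [23]. Form the views once and divide the subjects into two halves by fair coins. Run the rest of LCA-W on each half $h$, with $\alpha=1/3$. Let $f_k^{(h)}$ solve the convex program
$$\min\|f\|_\infty\quad\text{subject to}\quad\|f\|\le2/\sigma_K(\hat\Theta_3^{(h)}),\quad\|(\hat\Theta_3^{(h)})'f-e_k\|\le1/20.\tag{4}$$
Identify label $k$ of the first half with the label of the second half at which $(\hat\Theta_3^{(2)})'f_k^{(1)}$ is largest. Assign subject $i$ to the class maximizing $R_3(i,:)f_k^{(h)}$, where $h$ is the half that does not contain $i$.

## 4. Main results

Our rate is $\eta=\eta_1+\eta_2$, where
$$\eta_1=\frac{KJ}{N_{\min}s}\Big(1+\frac{N}{N_{\min}s}\Big),\qquad\eta_2=\frac{N}{N_{\min}^2}\Big(\frac Ks+\frac{K^3}{s^3}\Big).$$

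**Assumption 1.** Either $M\ge3$, or $\sigma^2\ge24K\log(240K)$.

This assumption does not involve $\rho$ or $N$. For $M\le2$, it ensures that the signal is spread over enough items to form three views. Some such condition is necessary (Remark 2 in Appendix A.4).

Call the choice of group sizes $m_{ja}$ and folds a *good split* if two conditions hold: $\sigma_K(\Theta_a)\ge\rho\sigma/5$ for every $a$, and every fold contains at least half its expected number of members of every class. Put
$$p_\alpha=3Ke^{-\alpha N_{\min}/8}+3Ke^{-\sigma^2/(24K)}\,\mathbb I\{M\le2\}.$$

**Lemma 2.** *The split is good with probability at least $1-p_\alpha$. Given any good split, with probability at least $1-C\eta_1/\alpha^2$, all $\hat V_a$ are well defined and $\sigma_K(\hat V_a'\Theta_a)\ge\rho\sigma/7$.*

The second statement uses only independence and the variance bound. It needs no trimming, regularization or spectral norm concentration, which is why no logarithm appears.

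**Theorem 1.** *Under $\mathrm{LCM}(Z,\Theta)$, the following hold.*

*(a) Given any good split, LCA-W with $\alpha=1/3$ satisfies*
$$\mathbb E\min\{1,\mathrm{Err}(\hat\Theta)\}\le C\eta .$$

*(b) Let $0<\delta\le1/2$. Suppose that Assumption 1 holds, $N_{\min}\ge C\log(K)\log(1/\delta)$ and $\eta\log(1/\delta)\le c$. Then, with probability at least $1-\delta$,*
$$\frac{d(\hat\Theta_\delta,\Theta)^2}{\|\Theta\|_F^2}\le\mathrm{Err}(\hat\Theta_\delta)\le C\eta\log(1/\delta).$$

**Comparison with (1).** Suppose that $\beta\le c/M$. From $N\ge KN_{\min}$ and $s\le MJ$, we get
$$s\ge K^2\log(N+J)/\beta,\qquad N_{\min}\ge K\log(N+J)/(M\beta),\qquad N\le N_{\min}s.$$
Consequently,
$$\eta\le\frac{2\beta}{\log(N+J)}\Big(\frac{J}{\max(N,J)}+\frac1{N_{\min}}\Big),$$
and all hypotheses of part (b) hold with $\delta=(N+J)^{-4}$. At the confidence level of [1], our bound is therefore smaller by the factor in parentheses, for any $K$ and any class sizes. At a fixed confidence level we also gain the logarithm. Moreover, $\eta$ can tend to zero while $\beta\to\infty$.

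For the lower bound, let $\mathcal P(\rho,\sigma)$ consist of all $(Z,\Theta)$ with
$$N_{\min}\ge N/(2K),\qquad\Theta\in[0,\rho]^{J\times K},\qquad\sigma_K(\Theta)\ge\rho\sigma .$$
With $s=\rho\sigma^2$, put
$$\psi=\frac{J}{Ns}+\frac{J}{Ns^2}+\frac1{Ns^3}.$$

**Theorem 2.** *Let $N\ge C_K$, $J\ge K$, $0<\rho\le M$ and $0<\sigma^2\le c_KJ$. Every estimator satisfies*
$$\sup_{\mathcal P(\rho,\sigma)}\mathbb P\big(\mathrm{Err}(\hat\Theta)\ge c_K\min\{1,\psi\}\big)\ge\frac18 .$$

A member of $\mathcal P(\rho,\sigma)$ has its own values of $\sigma$ and $s$ at least as large as the nominal ones. Hence $\eta\le C_K\psi$ throughout the class. Under Assumption 1, Theorem 2 and Theorem 1(b) with $\delta=1/10$ show that $\min\{1,\psi\}$ is the minimax rate in probability for the loss $\min\{1,\mathrm{Err}\}$.

If $\sigma^2=\gamma J$, then $\|\Theta\|_F^2\le(K/\gamma)\|\Theta H\|^2$ on the class, so our loss is equivalent to that of [1]. This gives the counterpart of Corollary 1 of [1], with no relation imposed between $N$ and $J$.

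**Corollary 1.** *Fix $K$, $M$ and $0<\gamma\le c_K$. Let $\sigma^2=\gamma J$ satisfy Assumption 1, and let $N\to\infty$. Over $\mathcal P(\rho,\sigma)$, the minimax rate in probability for $\min\{1,d(\hat\Theta,\Theta)^2/\|\Theta\|_F^2\}$ is*
$$\min\Big\{1,\ \frac1{N\rho}+\frac1{NJ\rho^2}+\frac1{NJ^3\rho^3}\Big\}.$$
*Uniformly consistent estimation is possible if and only if*
$$\rho\gg\max\big\{N^{-1},\ (NJ)^{-1/2},\ N^{-1/3}J^{-1}\big\},$$
*and it is then possible in polynomial time.*

For sufficiency, let $\delta\to0$ slowly in Theorem 1(b). The three thresholds are decisive for $N\le J$, $J\le N\le J^3$ and $N\ge J^3$, respectively. When $\rho J\le1$, the three denominators have simple meanings. Up to constants, they count the successes per item, the within-subject pairs of successes per item, and the within-subject triples in the whole sample.

**Remark 1.** Averaging within estimated classes cannot reach this range. Suppose that $\hat Z$ has $K$ nonempty classes and gives all zero rows of $R$ the same label. Every row in any other class has sum at least one. Thus $R'\hat Z(\hat Z'\hat Z)^{-1}$ has a column of norm at least $J^{-1/2}$. Since $\|\Theta\|_F\le\rho\sqrt{JK}$, its relative error is at least $(\sqrt K\rho J)^{-1}-1$.

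For example, take $N=J^2$ and $\rho=J^{-5/4}$ in Corollary 1. Almost every row is zero and the error of this average diverges, while our squared relative error is $O_P(J^{-1/2})$.

When $\rho J$ diverges, however slowly, not knowing the labels costs nothing to first order. Let $\Theta^{\rm or}=R'Z(Z'Z)^{-1}$.

**Theorem 3.** *Fix $K,M$ and $\gamma>0$. Suppose that $N_{\min}\ge\gamma N$, $\sigma^2\ge\gamma J$ and $\rho\min(N,J)\to\infty$. If $\alpha\to0$ and $\alpha^2N\rho\to\infty$, then LCA-W satisfies*
$$d(\hat\Theta,\Theta^{\rm or})^2=o_P(\rho J/N).$$

For comparison, the oracle's mean squared error is $\sum_{j,k}\Theta(j,k)(1-\Theta(j,k)/M)/N_k$. This has order $\rho J/N$ whenever $\rho/M$ is bounded away from one.

Finally, we return to the first bound in (1).

**Proposition 1.** *For the procedure of Section 3.2, there is an event $\mathcal G$ of probability at least $1-C\eta-3p_{1/12}$ such that*
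$$\mathbb E[\hat f\,\mathbb I_{\mathcal G}]\le\frac{2KN}{N_{\min}}e^{-cs/\sqrt K}.$$

Suppose that $M$ is bounded and the clustering bound in (1) tends to zero. The inequalities following Theorem 1 then show that our labels are exactly correct with probability tending to one. Exponential clustering rates are known under other hypotheses [3, 5, 6], and we do not claim that this exponent is sharp.

## 5. Conclusion

The item parameters of a latent class model can be estimated from data far too sparse for classifying subjects. For fixed $K$ and balanced classes, we have determined the minimax rate and attained it in polynomial time. Our upper bound is explicit in $K$ and $N_{\min}$, but we have not shown that its dependence on them is optimal. The results are theoretical, and the numerical constants have not been tuned. The sharp risk constant for bounded $\rho J$ is a natural next question.

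## Appendix A. Proofs under LCM

### A.1. Proof of Lemma 1

Let $D_0=Z_0'Z_0$. Then $X_a'X_b=A_aD_0A_b'$ and $X_1'\operatorname{diag}(X_3x)X_2=A_1\operatorname{diag}(A_3'x)D_0A_2'$. Hence $\Lambda(x)=A_1\operatorname{diag}(A_3'x)A_1^{-1}$. Taking traces of powers gives the first two statements. The third follows from $S^{1/2}Q=A_3$. ∎

### A.2. Proof of Lemma 2

**The split.** A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. This handles the folds. If $M\ge3$, then $m_{ja}/M\ge1/5$, which handles the views.

For $M\le2$, we use the matrix Chernoff inequality [24]. Consider a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $r$, whose mean has least eigenvalue $\mu$. The least eigenvalue of the sum is below $\mu/2$ with probability at most $Ke^{-\mu/(8r)}$. Apply this to $\Theta_a'\Theta_a/\rho^2$, with $r=K$ and $\mu=\sigma^2/3$.

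**Linearization.** Fix a good split and a view $a$. We may assume that $\eta_1/\alpha^2$ is below a small constant. Define
$$\mathcal A=\begin{pmatrix}0&R_{1a}'&0&0\\0&0&R_{1b}&0\\0&0&0&R_{2b}'\\R_{2a}&0&0&0\end{pmatrix},\qquad\mathcal W=\mathcal A-\mathbb E\mathcal A .$$
The entries of $\mathcal W$ are independent and centred, with variance at most $\rho$.

Let $V_a,V_b,U_1,U_2$ be orthonormal bases for the column spaces of $\Theta_a,\Theta_b,Z_1,Z_2$. Put $\mathcal U=\operatorname{diag}(V_a,U_1,V_b,U_2)$. Then $\mathbb E\mathcal A=\mathcal U\mathcal S\mathcal U'$, where $\mathcal S$ is block cyclic. Each of its four nonzero blocks has least singular value at least
$$\lambda=\sqrt{\alpha N_{\min}/2}\;\rho\sigma/5 .$$
Thus $\|\mathcal S^{-1}\|\le1/\lambda$. Set
$$t=20/\lambda,\qquad u=4t^2\rho,\qquad\omega=u\sqrt{NJ},\qquad\nu=u+u^2(N+J).$$
Since $u$ is a constant multiple of $1/(\alpha N_{\min}s)$, we have
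$$\omega^2+KJ\nu\lesssim\eta_1/\alpha^2,\qquad\omega\le1/2.\tag{5}$$

**Second moments.** View the four random blocks as the edges of a directed graph. For an edge set $F$, let $w_F=\prod_{e\in F}\mathcal W_e$. Distinct edge sets give orthogonal random variables, and $\mathbb Ew_F^2\le\rho^{|F|}$.

For a random matrix polynomial $f(z)=\sum_{k\ge1}f_kz^k$, write $[f]^2=\sum_k(2t)^{2k}\mathbb E\|f_k\|_F^2$. By Cauchy–Schwarz,
$$\mathbb E\sup_{|z|\le t}\|f(z)\|_F^2\le[f]^2.\tag{6}$$

The permutation expansion gives
$$\varphi(z):=\det(I-z\mathcal W)=\sum_F\epsilon_Fz^{|F|}w_F,\qquad\epsilon_F\in\{\pm1\},$$
where $F$ ranges over unions of vertex-disjoint directed cycles. Such a union has $4h$ edges for some $h$. It is specified by $h$ vertices in each block and four bijections, so there are at most $(NJ)^{2h}$ choices. Therefore $[\varphi-1]^2\le\sum_{h\ge1}\omega^{4h}\lesssim\omega^4$.

Next let $\Psi(z)=\operatorname{adj}(I-z\mathcal W)-\varphi(z)I$. For $v\ne v'$, the cofactor expansion writes $\Psi_{vv'}$ as a sum of terms $\pm z^{|F|}w_F$. Here $F$ consists of a self-avoiding path from $v$ to $v'$ and of cycles, all vertex-disjoint. The set $F$ determines $(v,v')$, so different off-diagonal entries involve different monomials.

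Paths alternate between items and subjects. The number with $h$ edges and given endpoints is at most $(NJ)^{(h-1)/2}$ for odd $h$, and at most $(N+J)(NJ)^{(h-2)/2}$ for even $h$. Hence
$$[\Psi_{vv'}]^2\le\frac{\nu}{(1-\omega^2)(1-\omega^4)}\le2\nu .$$

The diagonal part of $\Psi$ is $-\sum_F\epsilon_Fz^{|F|}w_FP_F$. This sum is over unions of cycles, and $P_F$ is the coordinate projection on the $|F|$ vertices of $F$. For deterministic $X,Y$ with orthonormal columns, orthogonality now gives
$$[X'\Psi Y]^2\le2\nu\|X\|_F^2\|Y\|_F^2+\sum_{h\ge1}4h\omega^{4h}.\tag{7}$$

Let $\mathcal J$ be the inclusion of the first block of $J$ coordinates. Apply (7) to $(X,Y)=(\mathcal U,\mathcal U),(\mathcal J,\mathcal U),(\mathcal U,\mathcal J)$. In each case $\|X\|_F^2\|Y\|_F^2\le16KJ$.

By (5), (6) and Markov's inequality, with probability at least $1-C\eta_1/\alpha^2$ we have $|\varphi-1|\le1/2$ and $\|X'\Psi Y\|\le1/40$ throughout $|z|\le t$. On this event $G=(I-z\mathcal W)^{-1}=I+\Psi/\varphi$ is analytic on the closed disc, and for all three pairs
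$$\|X'(G-I)Y\|\le1/20.\tag{8}$$

**The spectral projector.** On $|z|=t$ we have $\|(z\mathcal S)^{-1}\|\le1/20$. Thus $\Phi=(\mathcal U'G\mathcal U-(z\mathcal S)^{-1})^{-1}$ exists and $\|\Phi-I\|\le1/9$. Woodbury's identity gives
$$(I-z\mathcal A)^{-1}=G-G\mathcal U\Phi\,\mathcal U'G .$$

By the cyclic structure, $\det(I-z\mathcal A)=\det(I-z^4\Omega_a)$, and the first diagonal block of $(I-z\mathcal A)^{-1}$ is $(I-z^4\Omega_a)^{-1}$. The average of this block over $|z|=t$ is $I-P$, where $P$ is the real spectral projector of $\Omega_a$ for eigenvalues of modulus greater than $t^{-4}$. The average of $G$ is $I$.

So $P$ is the average of $\mathcal J'G\mathcal U\Phi\,\mathcal U'G\mathcal J$. Since $\mathcal J'\mathcal U\mathcal U'\mathcal J=V_aV_a'$, (8) yields
$$\|P-V_aV_a'\|\le(21/20)^2(10/9)-1<1/4 .$$
Each of these two projectors is therefore injective on the range of the other. Thus $P$ has rank $K$, and $\hat V_a$ spans its range. Every unit vector $x$ in this range has $\|V_a'x\|\ge3/4$. Consequently $\sigma_K(\hat V_a'\Theta_a)\ge\frac34\cdot\frac{\rho\sigma}5\ge\frac{\rho\sigma}7$. A union bound over $a$ finishes the proof. ∎

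### A.3. Proof of Theorem 1

We first analyse Algorithm 2.

**Lemma 3.** *Let $T=\sum_kq_k^{\otimes3}+\mathcal E$ be symmetric, with $Q=(q_1,\dots,q_K)$ orthogonal and $\|\mathcal E\|_F\le\epsilon\le c$. With probability at least $1-\zeta$, Algorithm 2 returns $K$ columns and $d(\hat Q,Q)\le6\epsilon+\zeta$.*

*Proof.* By rotation, take $q_k=e_k$. A retained vector satisfies $\max_kv_k\ge\sum_kv_k^3\ge0.998$, so it lies within $0.1$ of some $e_k$.

Fix $k$ and put $\tau=\sqrt{2\log(8K)}$. With probability at least $1/2$, both $\max_{l\ne k}|g_l|\le\tau$ and $\|\mathcal E(\cdot,\cdot,g-g_ke_k)\|_F\le2\epsilon$. Independently, $g_k\ge2\tau$ with probability at least $cK^{-5}$.

On these events, $\operatorname{diag}(g)$ has top eigengap at least $g_k/2$, and it differs from $T(\cdot,\cdot,g)$ by at most $2g_k\epsilon$ in norm. By the Davis–Kahan inequality, one of $\pm v$ is within $C\epsilon$ of $e_k$ and is retained. With probability at least $1-\zeta$, this happens in some trial for every $k$. The selected set then has exactly one vector near each $e_k$.

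Let $r=\|v-e_k\|\le0.1$ and $\epsilon_k=\|\mathcal E(\cdot,e_k,e_k)\|$. Then $T(\cdot,v,v)=v_k^2e_k+w$, with $v_k^2\ge0.99$ and $\|w\|\le r^2+2\epsilon r+\epsilon_k$. One iteration leaves an error of at most $2\|w\|/0.99\le r/2+3\epsilon_k\le0.1$. The final error is therefore at most $\zeta/K+6\epsilon_k$. Since $\sum_k\epsilon_k^2\le\epsilon^2$, the lemma follows. ∎

Condition on a good split and on data in $I_1\cup I_2$ for which the conclusion of Lemma 2 holds. Steps 1–4 are valid for every $\alpha\le1/3$.

**Step 1: coordinates.** Put
$$A_a=\hat V_a'\Theta_a,\quad E_a=R_{0a}-Z_0\Theta_a',\quad\Xi_a=E_a\hat V_a(A_a')^{-1},\quad Y_a=Z_0+\Xi_a .$$
Then $X_a=Y_aA_a'$. The rows $y_{ia}$ of the matrices $Y_a$ are independent, with mean $e_{\ell(i)}$ and covariance at most $(49/s)I$. Also $D_0=Z_0'Z_0=\operatorname{diag}(n_k)$, with $n_k\ge N_k/6$. Define
$$F_{ab}=Y_a'Y_b-D_0\quad(a\ne b),\qquad\mathcal T=\sum_{i\in I_0}\big(y_{i1}\otimes y_{i2}\otimes y_{i3}-e_{\ell(i)}^{\otimes3}\big),$$
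$$\varepsilon=\zeta+\frac6{N_{\min}}\Big(\|\mathcal T\|_F+\sum_{a<b}\|F_{ab}\|_F+\sum_a\|Z_0'\Xi_a\|_F\Big).$$
By independence, each norm in the parentheses has second moment at most $N\{(1+49K/s)^3-1\}$. Moreover $\zeta\le\eta_2$, because $s\le MJ$. Hence
$$\mathbb E\varepsilon^2\lesssim\eta_2.\tag{9}$$
We work on $\{\varepsilon\le c\}$, which fails with probability at most $C\eta_2$. Write $O_F(\varepsilon)$ for an array of Frobenius norm at most $C\varepsilon$.

**Step 2: the tensor.** We have $\Lambda(x)=A_1\tilde\Lambda(A_3'x)A_1^{-1}$, where $\tilde\Lambda$ is defined like $\Lambda$ with $Y_a$ in place of $X_a$. Direct calculation gives
$$\tilde\Lambda(e_k)=e_ke_k'+\Delta_k,\qquad\Delta_k=\big(\mathcal T(\cdot,\cdot,e_k)-e_ke_k'F_{12}\big)(D_0+F_{12})^{-1}.$$
Thus $h^2:=\sum_k\|\Delta_k\|_F^2\le4\varepsilon^2$. It follows that $S=A_3\tilde SA_3'$, where
$$\tilde S(k,l)=\mathbb I\{k=l\}+\Delta_l(k,k)+\Delta_k(l,l)+\operatorname{tr}(\Delta_k\Delta_l).$$
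In particular, $\tilde S=I+O_F(\varepsilon)$ is positive definite.

Expand $\operatorname{tr}(\tilde\Lambda(e_k)\tilde\Lambda(e_l)\tilde\Lambda(e_m))$ in the same way. The leading term is $\mathbb I\{k=l=m\}$. Up to cyclic permutations, the other terms are
$$\mathbb I\{k=l\}\Delta_m(k,k),\qquad(\Delta_l\Delta_m)(k,k),\qquad\operatorname{tr}(\Delta_k\Delta_l\Delta_m).$$
As arrays in $(k,l,m)$, these have Frobenius norms at most $h,h^2,h^3$. Symmetrization does not increase this norm. So the symmetric tensor $\tilde T$ of the cubic form $\operatorname{tr}(\tilde\Lambda(x)^3)$ equals $\sum_ke_k^{\otimes3}+O_F(\varepsilon)$.

The matrix $Q=S^{-1/2}A_3\tilde S^{1/2}$ is orthogonal, and $T$ is obtained by applying $Q\tilde S^{-1/2}$ to each mode of $\tilde T$. Applying a matrix $\Delta$ to one mode of $\sum_ke_k^{\otimes3}$ gives a tensor of Frobenius norm $\|\Delta\|_F$. Since $\tilde S^{-1/2}=I+O_F(\varepsilon)$, telescoping over the modes yields $T=\sum_kq_k^{\otimes3}+O_F(\varepsilon)$.

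By Lemma 3, except with probability $\zeta$, we have $\hat Q=Q+O_F(\varepsilon)$ after permuting columns. This permutation only permutes the columns of the outputs, so we suppress it. Then
$$A_3^{-1}S^{1/2}\hat Q=\tilde S^{1/2}Q'\hat Q=I+O_F(\varepsilon).\tag{10}$$

**Step 3: the weights.** Substituting $X_a=Y_aA_a'$ and using (10),
$$\tilde W_b=Y_bD_0^{-1}(I+F_{3b}D_0^{-1})^{-1}A_3^{-1}S^{1/2}\hat Q=Y_bD_0^{-1}\big(I+O_F(\varepsilon)\big).$$
Because $Z_0'Y_bD_0^{-1}=I+O_F(\varepsilon)$, we get $Z_0'\tilde W_b=I+\tilde\Gamma$ with $\tilde\Gamma=O_F(\varepsilon)$. Since $Z_0\mathbf 1=\mathbf 1$, the correction in Algorithm 1 multiplies $\tilde W_b$ on the right by
$$I-\frac{\mathbf 1\mathbf 1'\tilde\Gamma}{K+\mathbf 1'\tilde\Gamma\mathbf 1}=I+O_F(\varepsilon).$$
Therefore
$$W_b=Y_bD_0^{-1}O_b,\qquad Z_0'W_b=I+\Gamma_b,\qquad\|O_b-I\|_F+\|\Gamma_b\|_F\lesssim\varepsilon .$$
The columns of $W_b$ sum to one, so $\mathbf 1'\Gamma_b=0$ and $\Gamma_b=H\Gamma_b$.

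**Step 4: the error.** With $b=b(a)$,
$$\hat\Theta_a=\Theta_a(I+\Gamma_b)+E_a'Y_bD_0^{-1}O_b.\tag{11}$$
Here $\|\Theta_a\Gamma_b\|_F\le\|\Theta H\|\|\Gamma_b\|_F\lesssim\|\Theta H\|\varepsilon$. As $b\ne a$, the matrices $E_a$ and $Y_b$ are independent. Without restricting to any event,
$$\mathbb E\|E_a'Y_bD_0^{-1}\|_F^2\le\rho J\sum_k\frac{n_k+49N/s}{n_k^2}\lesssim\rho^2\sigma^2\eta_1.\tag{12}$$
On the events above,
$$\mathrm{Err}(\hat\Theta)\lesssim\varepsilon^2+(\rho\sigma)^{-2}\sum_a\|E_a'Y_{b(a)}D_0^{-1}\|_F^2 .$$
By (9) and (12), the right side has mean at most $C\eta$. For $\alpha=1/3$, the excluded events, including that of Lemma 2, have probability at most $C\eta$. This proves (a).

**Step 5: high probability.** Call a group deficient if it has fewer than $N_k/(2L)$ members of some class $k$. This has probability at most $Ke^{-N_{\min}/(8L)}\le1/20$.

The class-by-group counts are negatively associated. So are nonincreasing functions of disjoint sets of these counts, and Hoeffding's inequality holds for negatively associated variables [25]. Hence at most $L/10$ groups are deficient, except with probability $e^{-L/200}$. Also, at most $L/10$ groups have more than $10N/L$ subjects.

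For each remaining group, its own value of $\eta$ is at most $40L\eta$, and its own value of $p_{1/3}$ is at most $1/40$. By (a) and Markov's inequality, its estimate has $\mathrm{Err}\le CL\eta$ with probability at least $19/20$. The runs are independent given the groups. Thus at most $L/10$ of these runs fail, except with probability $e^{-L/200}$.

With probability at least $1-\delta$, more than half of all estimates are therefore within $r=\sqrt{CL\eta}\,\|\Theta H\|$ of $\Theta$. The selected ball has radius at most $2r$ and contains one of them. Hence $d(\hat\Theta_\delta,\Theta)\le3r$, proving (b). ∎

### A.4. Proof of Theorem 2

Write $\theta_k$ for the columns of $\Theta$. Let $P_{\pi,\Theta}$ be the law of one row when its label is drawn from $\pi$.

**Lemma 4.** *Suppose that $\pi_1=1/K$ and $\theta_1\in[\rho/4,3\rho/4]^J$. Put*
$$\Delta_r=\sum_k\tilde\pi_k(\tilde\theta_k-\theta_1)^{\otimes r}-\sum_k\pi_k(\theta_k-\theta_1)^{\otimes r}.$$
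*Then*
$$\mathrm{KL}(P_{\tilde\pi,\tilde\Theta}\,\|\,P_{\pi,\Theta})\le K\sum_{r\ge1}\frac{(16/\rho)^r}{r!}\|\Delta_r\|_F^2 .$$

*Proof.* By data processing, we may observe all $MJ$ trials $x_{jt}$. Let $P_1$ be their product law under $\theta_1$, and let $P,\tilde P$ be the two mixtures. Since $P\ge P_1/K$,
$$\mathrm{KL}(\tilde P\|P)\le\chi^2(\tilde P\|P)\le K\sum_x\frac{(\tilde P(x)-P(x))^2}{P_1(x)}.$$
Put $p_j=\theta_1(j)/M$ and $\phi_{jt}=(x_{jt}-p_j)/\sqrt{p_j(1-p_j)}$. The likelihood ratio of a profile $\theta$ against $P_1$ is
$$\prod_{j,t}\Big(1+\frac{\theta(j)-\theta_1(j)}{M\sqrt{p_j(1-p_j)}}\phi_{jt}\Big).$$
Products of distinct $\phi_{jt}$ are orthonormal under $P_1$. Apply Parseval's identity, and bound the sum over sets of $r$ trials by $1/r!$ times the sum over all ordered $r$-tuples. The result follows from $Mp_j(1-p_j)\ge\rho/16$. ∎

**Construction.** Take disjoint sets $\mathcal B_1,\dots,\mathcal B_K$ of $m=\lfloor J/K\rfloor$ items each, and let $0<u\le\rho/8$. Consider profiles $\theta_k=(\rho/2)\mathbf 1+\mu_k$ of the following form. The vectors $\mu_1$ and $-\mu_2$ vanish outside $\mathcal B_1$ and have entries in $[u/2,2u]$ on it. For $k\ge3$, let $\mu_k=u\mathbf 1_{\mathcal B_k}$. All entries of $\Theta$ lie in $[\rho/4,3\rho/4]$, and
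$$\|\Theta H\|^2\le\sum_k\|\mu_k\|^2\le4Kmu^2.\tag{13}$$

Choose one item $j_k\in\mathcal B_k$ for each $k$, and put $y_k=(\Theta x)_{j_k}$. Then
$$y_2=\frac\rho2\sum_kx_k,\qquad y_k-y_2=ux_k\ \ (k\ge3),\qquad y_1-y_2=\mu_1(j_1)x_1+\mu_2(j_1)x_2 .$$
Since $\mu_1(j_1)-\mu_2(j_1)\ge u$, solving these equations gives $u\|x\|\le\kappa\|y\|$, with $\kappa$ depending only on $K$. Summing over $m$ disjoint choices gives $\sigma_K(\Theta)\ge u\sqrt m/\kappa$.

Take $u=\kappa\rho\sigma/\sqrt m$. The condition $\sigma^2\le c_KJ$ ensures $u\le\rho/8$. Then $\sigma_K(\Theta)\ge\rho\sigma$ and $mu^2=\kappa^2\rho s$.

We draw labels independently with probabilities $\pi_k\ge3/(4K)$ and condition on $N_{\min}\ge N/(2K)$. For $N\ge C_K$, this conditioning changes the law of the data by at most $1/10$ in total variation. By Pinsker's inequality, a one-row divergence of at most $0.18/N$ therefore gives total variation at most $1/2$ between the conditioned data laws.

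**The first two terms.** Let $\pi$ be uniform and $0<v\le u/2$. For $w\in\{\pm1\}^m$, define $\Theta_w$ by $\mu_1=-\mu_2=u\mathbf 1+vw$ on $\mathcal B_1$.

Flipping one sign moves $\theta_1$ and $\theta_2$ by $2v$ in opposite directions. Thus $\Delta_1=0$, and telescoping gives $\|\Delta_r\|_F\le2rv(4u\sqrt m)^{r-1}$. For $s\le1$, Lemma 4 bounds the divergence by $C_Kv^2s/\rho$. For any $s$, revealing the label bounds it by $64v^2/\rho$. So neighbouring hypotheses have total variation at most $1/2$ when
$$v^2=\min\Big\{\frac{u^2}4,\ \frac{c_K\rho}{N\min(1,s)}\Big\}.$$

Write $\mathrm{Ham}$ for Hamming distance. Comparing the first column of $\Theta_w$ with each column of $\Theta_{w'}$ shows that $d(\Theta_w,\Theta_{w'})^2\ge v^2\mathrm{Ham}(w,w')$. Given an estimator, let $\hat w$ minimize $d(\hat\Theta,\Theta_{\hat w})$. Then $d(\hat\Theta,\Theta_w)^2\ge v^2\mathrm{Ham}(\hat w,w)/4$.

For uniform $w$, each sign is estimated wrongly with probability at least $1/4$. Hence $\mathrm{Ham}(\hat w,w)\ge m/8$ with probability at least $1/8$. On that event, (13) gives
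$$\mathrm{Err}\ge c_K\frac{v^2}{u^2}\ge c_K\min\Big\{1,\frac J{Ns}+\frac J{Ns^2}\Big\}.$$

**The third term.** We may assume $s\le1$, since otherwise the first term dominates. For $q\in[1,5/4]$, take
$$\mu_1=qu\mathbf 1_{\mathcal B_1},\quad\mu_2=-q^{-1}u\mathbf 1_{\mathcal B_1},\quad\pi_1=\frac2{K(1+q^2)},\quad\pi_2=\frac{2q^2}{K(1+q^2)},$$
and $\pi_k=1/K$ otherwise. Compare $q=1$ with $q=1+\epsilon$. Then
$$\Delta_r=\frac2K\big(g_r(1+\epsilon)-g_r(1)\big)(u\mathbf 1_{\mathcal B_1})^{\otimes r},\qquad g_r(q)=\frac{(q-1)^r+q^2(-1-1/q)^r}{1+q^2}.$$
We have $g_1\equiv-1$ and $g_2\equiv2$, and $g_r$ is $C4^r$-Lipschitz on $[1,5/4]$. Lemma 4 therefore bounds the divergence by $C_K\epsilon^2s^3$.

Take $\epsilon^2=\min\{1/16,c_K/(Ns^3)\}$. The two data laws have total variation at most $1/2$, while the two item matrices are at $d$-distance at least $\epsilon u\sqrt m$. Under one of them, $\mathrm{Err}\ge c_K\epsilon^2$ with probability at least $1/4$.

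Both priors are supported on $\mathcal P(\rho,\sigma)$. Choosing the construction with the larger bound proves the theorem. ∎

**Remark 2.** If $M\le2$ and $J=K$, then $\mathcal B_1$ carries at most two trials. The row law in the last construction then does not depend on $q$, so uniformly consistent estimation is impossible as $N\to\infty$. Assumption 1 therefore cannot simply be deleted.

### A.5. Proof of Theorem 3

Here $s\asymp\rho J\to\infty$ and $J\to\infty$. Also $\eta_1=O(1/(N\rho))$, $\eta_2=O(1/(Ns))$ and $p_\alpha\to0$. Thus (11) holds with probability tending to one. With $b=b(a)$, it gives
$$\hat\Theta-R(I_0,:)'Z_0D_0^{-1}=\sum_a\Big\{\Theta_a\Gamma_b+E_a'\Xi_bD_0^{-1}+E_a'Y_bD_0^{-1}(O_b-I)\Big\}.$$
By (9), independence and (12), the three types of terms have squared norms
$$O_P(\rho/N),\qquad O_P(\rho J/(Ns)),\qquad O_P(\eta_2\rho J/N).$$
Each is $o_P(\rho J/N)$.

Given the folds, the class averages over $I_0$ and over all subjects satisfy
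$$\mathbb E\|R(I_0,:)'Z_0D_0^{-1}-\Theta^{\rm or}\|_F^2\le\rho J\sum_k\Big(\frac1{n_k}-\frac1{N_k}\Big).$$
Since $N_k-n_k=O_P(\alpha N)$, this is also $o_P(\rho J/N)$. ∎

### A.6. Proof of Proposition 1

Except with probability $3p_{1/12}$, each half contains at least $N_k/4$ members of every class $k$ and has a good split. Condition on these choices, and write $\sigma_*=\sigma_K(\Theta_3)\ge\rho\sigma/5$.

By Lemma 2, (9), (11) and (12), each half has an event $\mathcal G_h$, determined by that half and of probability at least $1-C\eta$, on which
$$\hat\Theta_3^{(h)}=\Theta_3(I+\Gamma)+\mathcal N,\qquad\|\Gamma\|\le0.01,\qquad\|\mathcal N\|\le0.01\sigma_*$$
after relabelling. In particular, $0.98\sigma_*\le\sigma_K(\hat\Theta_3^{(h)})\le1.02\sigma_*$.

The vector $\Theta_3(\Theta_3'\Theta_3)^{-1}e_k$ is then feasible for (4), and its entries are at most $\rho\sqrt K/\sigma_*^2$ in absolute value. Hence
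$$\|f_k^{(h)}\|_\infty\le25\sqrt K/s,\qquad\|f_k^{(h)}\|\le2.05/\sigma_*,\qquad\|\Theta_3'f_k^{(h)}-e_k\|\le0.1 .$$
On $\mathcal G=\mathcal G_1\cap\mathcal G_2$, we also have $\|(\hat\Theta_3^{(2)})'f_k^{(1)}-e_k\|\le0.2$. The labels of the two halves are therefore matched correctly.

Condition on half $h$, with $\mathcal G_h$ holding, and take $i$ in the other half. The score $R_3(i,:)f_k^{(h)}$ has mean within $0.1$ of $\mathbb I\{\ell(i)=k\}$. It is a weighted sum of independent Bernoulli variables, with variance at most $C/s$ and weights bounded by $25\sqrt K/s$. By Bernstein's inequality, it deviates from its mean by at least $0.4$ with probability at most $2e^{-cs/\sqrt K}$.

If none of the $K$ scores deviates that much, subject $i$ is classified correctly. Finally, $\hat f$ is at most the number of misclassified subjects divided by $N_{\min}$. ∎
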